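# Seat Inventory Control with Mean and Variance Information

Claude

*Autonomous unpublished manuscript*

This paper studies the single-leg revenue management problem with divisible requests and any number $m$ of fare classes. The seller knows only the mean demand of each class and a nondecreasing sequence of bounds on the variances of the cumulative demands. Distributions, dependence and arrival order are arbitrary. We prove that worst-case expected revenue is maximized, over *all* adaptive and randomized policies, by a static policy that splits each request among nested buckets in fixed proportions. The policy comes from a second-order cone program with $O(m^2)$ variables, and ordinary nested booking limits can be strictly worse. Under explicit conditions on the means and the capacity, the solution has a closed form that extends Scarf's newsvendor rule to many classes. Split nesting remains optimal for a wider family of convex demand restrictions, and for expected regret when the closed classes are described by bounds alone. Finally, for a known arrival calendar, any positive definite covariance matrix and nondegenerate capacity, we determine the optimal worst-case revenue and regret up to a term that stays bounded as the problem is scaled.

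---

## 1 Introduction

A revenue management (RM) system seldom has a demand distribution it can trust. What its forecaster delivers is a mean and a measure of error. The standard single-leg heuristic, EMSR-b (Belobaba, 1992), takes exactly these inputs: the mean of each class, and the variance of the total demand of the $k$ highest classes for each $k$. It converts them into booking limits by assuming that demands are normal and independent, and that they arrive low-before-high (LBH).

Lan and Gao (2007), whom we refer to as LG, showed that all three assumptions can be dropped when each class demand lies between known bounds. In that model static nested booking limits are optimal among all online policies. To apply their policies to a forecast, LG place the bounds two standard deviations from the mean, and they end by asking how bounds should be chosen. Any such conversion discards information. Bounds on separate classes cannot say that large errors are rare, or that errors in different classes tend to cancel. We therefore solve the problem directly with the forecaster's own information.

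We make three contributions.

First, we find the optimal policy under mean and variance information, for all fares, means, capacities and nondecreasing variance bounds (Theorem 1). It uses static nested limits, but it promotes a fixed share of each low-fare request to higher buckets. No amount of learning or randomization improves its worst-case expected revenue. The theorem covers other convex restrictions on demand as well. It extends to expected regret and competitive ratio when the closed classes are described by bounds alone (Theorem 3).

Second, we give this policy in closed form when the means are large enough relative to the variances and an explicit capacity condition holds, as when a discount class can absorb the unprotected seats (Theorem 2). The formula is read off the convex minorant of cumulative variance plotted against fare. With one uncertain class it is the rule of Scarf (1958).

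Third, we show that the same minorant solves the dynamic problem with a known calendar of fares and arbitrary positive definite covariance. For nondegenerate capacity, the solution is exact up to a term that stays bounded as demand and capacity grow (Theorem 4).

Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 treat static policies under the revenue and regret criteria. Section 6 treats dynamic policies, Section 7 gives examples, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Literature Review

The classical single-leg models of Littlewood (1972), Brumelle and McGill (1993) and Robinson (1995) assume known, independent demand distributions and a known order of arrival. Birbil et al. (2009) allow errors in the estimated probabilities. Talluri and van Ryzin (2004) survey the classical models. They also describe virtual nesting, the practice of mapping products to buckets, of which our policies are a fractional version.

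Ball and Queyranne (2009) introduced competitive analysis to RM. The closest work to ours is LG, published in extended form as Lan et al. (2008). We borrow two of its devices: classifying an input by the highest booking limit it exhausts, and building worst cases from sequences with a common beginning, which LG call CAST sequences. Our one-parameter criterion is the adjustable regret of Lan (2023). Perakis and Roels (2010) optimize open-loop controls over polyhedral demand sets. Balseiro et al. (2023) treat point predictions, and Golrezaei et al. (2023) find optimal policies for two classes and a convex prediction set. All of these papers describe demand by a set of possible values, which cannot express a variance.

Moment information goes back to Scarf (1958); see also Gallego and Moon (1993). His solution covers two fare classes when low-fare demand is ample, and we use his quadratic bound on the newsvendor loss. Govindarajan et al. (2021) study pooling across locations under mean and covariance information, with stock allocated after demand is seen. Among sequential models, Xin and Goldberg (2022) solve an inventory problem with martingale demand of known mean and support. Kleer and van Leeuwaarden (2022) study the sale of one unit to independent bidders. Feng et al. (2025) solve a staffing problem with shrinking interval forecasts, and they suggest improving forecasts in single-leg RM as a research direction. To our knowledge, no optimal policy was known for the multi-class booking problem under variance information.

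Three other ideas enter our proofs. The exchange step in Appendix B is that of laminar convex functions (Murota, 2003). Martingale bid prices appear in Akan and Ata (2009). The causal matching of covariances in Appendix F is related to adapted transport between Gaussian processes (Gunasingam and Wong, 2024).

## 3 Problem Definition

There are $n>0$ seats and $m$ classes with fares $f_1>\dots>f_m>f_{m+1}=0$. An input sequence is a finite list of requests, each consisting of a class and a nonnegative amount. We study the continuous problem of LG, in which any part of a request may be accepted. A policy decides irrevocably on each request. It may use the entire history, including rejected requests, and its own randomization.

The *profile* $D=(D_1,\dots,D_m)$ lists the total demand of each class, and $C_k=D_1+\dots+D_k$. We write $R$ for the revenue of a policy. The hindsight revenue is
$$R^*(D)=\sum_{k=1}^m (f_k-f_{k+1})\min(n,C_k).$$

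We call $D_1,\dots,D_m$ and $C_1,\dots,C_m$ the *pools*. The seller's *information* is any collection of restrictions of the form
$$E\,\varphi(X)\le 0,\qquad X\text{ a pool},\quad \varphi:\mathbb R\to\mathbb R\text{ convex}. \tag{1}$$
A random input, or its profile, is *admissible* if it satisfies these restrictions. Nothing is assumed about the order of requests. We assume that some input is admissible, and that the second moments of $D$ are bounded over admissible inputs.

Bounds $L_j\le D_j\le U_j$ correspond to $\varphi(x)=(L_j-x)^++(x-U_j)^+$. A known mean corresponds to two affine functions. Bounds on variances, semivariances and absolute deviations about a known mean also have the form (1). Our main case is *mean-variance information*:
$$E D_j=\mu_j,\qquad \operatorname{Var}C_k\le V_k,\qquad\text{where } 0<V_1\le\dots\le V_m. \tag{MV}$$
Forecast variances are ordered in this way whenever the forecast treats the classes as uncorrelated or positively correlated.

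For $z\in[0,1]$, the performance of a policy $\pi$ is
$$v_z(\pi)=\inf E\,[R-zR^*],$$
where the infimum is over admissible inputs. Thus $v_0$ is the worst-case expected revenue and $-v_1$ is the worst-case expected regret. The policy has competitive ratio at least $z$, in the sense that $ER\ge z\,ER^*$ always holds, exactly when $v_z\ge0$. When the information consists of bounds, the last two criteria are those of LG.

We write $X'\le_{cx}X$ if $E\varphi(X')\le E\varphi(X)$ for every convex $\varphi$. A profile $D'$ is a *contraction* of $D$ if this relation holds for every pool. A contraction of an admissible profile is admissible and has the same mean. It also satisfies $ER^*(D')\ge ER^*(D)$. By Jensen's inequality, every conditional expectation of $D$ is a contraction.

## 4 Optimal Static Policies for the Expected Revenue Problem

**Definition 1** *(Split nested policy) Choose bucket sizes $x_i\ge0$ with $\sum_i x_i=n$, and shares $s_{ij}\ge0$ for $i\le j$ with $\sum_{i\le j}s_{ij}=1$. Put $b_l=\sum_{i\ge l}x_i$. A share $s_{ij}$ of each class-$j$ request is sent to bucket $i$, and the pieces are processed in any fixed order. A piece in bucket $i$ is accepted to the largest extent that keeps the sales in buckets $l,\dots,m$ within $b_l$ for every $l\le i$.*

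Ordinary nested booking limits are the case $s_{jj}=1$. We write $B_i=\sum_{j\ge i}s_{ij}D_j$ for the demand sent to bucket $i$.

### 4.1 Sequence Reduction

The first step removes the arrival order from the analysis. The proof is in Appendix A.

**Proposition 1** *On every input sequence, a split nested policy earns*
$$R\ \ge\ \min_{1\le k\le m+1}\Big\{\sum_j f_jD_j-\sum_{i=k}^m f_i(B_i-x_i)\Big\}. \tag{2}$$

An adversary facing the right side of (2) chooses a profile and an index. We therefore define a *marked profile* to be a random pair $(D,K)$, with $D$ admissible and $K\in\{1,\dots,m+1\}$. For such a pair, put
$$\lambda=\max_{i\le m} f_i\,P(K\le i),\qquad c_j=\min_{i\le j}f_i\,E[D_j;\,K\le i],$$
$$\Phi_z(D,K)=n\lambda+\sum_j\big(f_jED_j-c_j\big)-z\,ER^*(D). \tag{3}$$

The pair is *tight* if $P(K\le i)=\min(1,\lambda/f_i)$ for all $i\le m$. Any pair can be made tight by lowering $K$ through a quantile coupling. This leaves $\lambda$ unchanged and does not lower any $c_j$, so it does not raise $\Phi_z$.

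We call class $j$ *closed* if $f_j<\lambda$. The term $f_jED_j-c_j$ is always nonnegative. In a tight pair it vanishes if $f_j\le\lambda$ and $D_j$ is constant.

A marked profile may reveal $K$ through its early demands, and an adaptive policy could exploit that. The next result, proved in Appendix B, shows that the demand can be rearranged so that this gives no advantage.

**Proposition 2** *Let $(D,K)$ be a tight marked profile in which every closed class has constant demand. Then there is an admissible input, supported on at most $m+1$ sequences, on which every policy has $E[R-zR^*]\le\Phi_z(D,K)$.*

### 4.2 A Convex Programming Formulation

Let $\bar v_z$ be the infimum of $\Phi_z$ over marked profiles. Replacing $D$ by $E[D\mid K]$ does not raise $\Phi_z$. In the variables $q_k=P(K=k)$ and $y^k=E[D;K=k]$, we therefore obtain a finite-dimensional convex program, which we call the *General Pooled Model*:
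$$\textbf{GPM:}\qquad \bar v_z=\min\ \ n\lambda+\sum_j\Big(f_j\sum_k y^k_j-c_j\Big)-z\sum_k q_kR^*(y^k/q_k)$$
subject to
$$f_i\sum_{k\le i}q_k\le\lambda,\qquad i\le m, \tag{4}$$
$$c_j\le f_i\sum_{k\le i}y^k_j,\qquad i\le j\le m, \tag{5}$$
$$\sum_k q_k\,\varphi\big(X(y^k)/q_k\big)\le0\qquad\text{for each restriction (1)}.$$
Here $q$ is a probability vector, $y^k\ge0$, and $X(y^k)$ is the pool evaluated at $y^k$. If $q_k=0$, then $y^k=0$ and the corresponding terms are omitted. Under (MV), GPM is a second-order cone program with $O(m^2)$ variables. The proof of the next result is in Appendix C.

**Proposition 3** *The value $\bar v_z$ is attained by a tight marked profile. Constraints (4) and (5) have optimal Lagrange multipliers $x_i$ and $s_{ij}$, and these define a split nested policy with $v_z\ge\bar v_z$. If $x_i>0$, then every minimizing marked profile has $\lambda\le f_i$.*

It remains to deal with the closed classes. Call the information *freezable* if, for every $u$, replacing $D_j$ by $ED_j$ for all $j>u$ preserves admissibility. The following kinds of information are freezable:

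- (MV), because $V_k\ge V_u$ for $k>u$;
- any restrictions on single classes, by Jensen's inequality;
- the requirement that each pool be at most, in convex order, the same pool of a reference forecast with independent classes.

**Theorem 1** *Suppose the information is freezable, as it is under (MV). Then the split nested policy of Proposition 3 with $z=0$ maximizes worst-case expected revenue among all adaptive and randomized policies. The optimal value is $\bar v_0$.*

*Proof.* Take a tight minimizer of $\Phi_0$ and replace the demand of each closed class by its mean. The pair remains admissible and tight. The terms of the closed classes in (3) become zero, and the other terms do not change. By Proposition 2, no policy guarantees more than $\bar v_0$. By Proposition 3, the stated policy guarantees $\bar v_0$. ∎

### 4.3 Optimal Seat Inventory Control Policy: A Closed-Form Solution

The closed form rests on one construction, which we use again in Section 6. Given positive numbers $a_1,\dots,a_u$ and $V_1,\dots,V_u$, take the greatest convex minorant of the origin and the points
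$$(a_1+\dots+a_k,\ V_k),\qquad k=1,\dots,u.$$
Let $r_k^2$ be its slope on the $k$th interval, so that $0<r_1\le\dots\le r_u$. With $r_0=0$ and $1/r_{u+1}=0$, put
$$\rho_k=r_k-r_{k-1},\qquad \kappa_k=\frac1{r_k}-\frac1{r_{k+1}},\qquad \Gamma=\sum_{k=1}^u a_kr_k. \tag{6}$$
The minorant touches the data at its corners and at its right end. Hence
$$\sum_{i\le k}a_ir_i^2\le V_k,\qquad\text{with equality whenever }\kappa_k>0. \tag{7}$$

The next inequality, proved in Appendix D, bounds a sum of newsvendor losses using only the second moments of cumulative errors.

**Proposition 4** *Let $\alpha_k,\beta_k>0$ satisfy $\alpha_k\beta_k=a_k+\dots+a_u$. Let $e_0=0$, and let $e_1,\dots,e_u$ be random variables with $Ee_k^2\le V_k$. Define*
$$\zeta_k=\rho_k\Big(\sum_{j=k}^u\frac{e_j-e_{j-1}}{r_j}-\frac{\alpha_k-\beta_k}{2}\Big). \tag{8}$$
*Then $E\sum_k(\alpha_k\zeta_k^++\beta_k\zeta_k^-)\le\Gamma$.*

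Now fix a class $u$ and a price $\lambda>0$ with $f_{u+1}\le\lambda<f_u$. Put $g_k=f_k$ for $k\le u$ and $g_{u+1}=\lambda$. Apply the construction with $a_k=\lambda(g_k-g_{k+1})$. For $k\le j\le u$, define
$$s_{kj}=\frac{\rho_k}{r_j},\qquad x_k=\rho_k\Big(\sum_{l=k}^u\frac{\mu_l}{r_l}+\frac{f_k}{2}-\lambda\Big),\qquad \theta=\sum_{k=1}^ux_k. \tag{9}$$
Classes $j>u$ are not split. Bucket $u+1$ receives the remaining $n-\theta$ seats, if there are any, and later buckets receive none.

**Theorem 2** *Assume that $\mu_j\ge r_jg_{j+1}$ for all $j\le u$, and that one of the following holds.*

*(i) The information is (MV), and $\theta=n$.*

*(ii) The information is (MV) for classes $1,\dots,u$ and bounds for the other classes. Moreover, $\lambda=f_{u+1}$ and $0\le n-\theta\le L_{u+1}$.*

*Then the policy (9) maximizes worst-case expected revenue among all policies, and the optimal value is*
$$n\lambda+\sum_{j=1}^u(f_j-\lambda)\mu_j-\Gamma. \tag{10}$$
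*The policy remains optimal if the seller also knows that the classes are uncorrelated and arrive LBH.*

The proof is in Appendix E. The condition on the means keeps the worst-case demands nonnegative. When the hypotheses fail under (MV), Theorem 1 still gives the optimal policy.

Write $\sigma_k^2=V_k-V_{k-1}$, with $V_0=0$. For $u=1$, formula (9) is Scarf's rule:
$$x_1=\mu_1+\frac{\sigma_1}{2}\left(\sqrt{\frac{f_1-\lambda}{\lambda}}-\sqrt{\frac{\lambda}{f_1-\lambda}}\right).$$
For general $u$, if $\sigma_k^2/(g_k-g_{k+1})$ is nondecreasing in $k$, the cost of uncertainty is
$$\Gamma=\sum_{k=1}^u\sigma_k\sqrt{\lambda(g_k-g_{k+1})}.$$
Otherwise, classes on a common edge of the minorant have the same $r_k$, and the policy treats them as a single class. The minorant thus decides which classes to pool.

## 5 Optimal Static Policies for the Regret and Competitive Ratio Problems

When $z>0$, closed classes matter through the hindsight revenue, and replacing their demands by their means may help the seller. This difficulty disappears if those classes are described by bounds.

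**Theorem 3** *Let $z\in[0,1]$ and $0\le u\le m$. Allow any restrictions (1) on $D_1,\dots,D_u$ and $C_1,\dots,C_u$. Suppose the only other restrictions are bounds on the classes $j>u$. If $u=0$, or if the policy of Proposition 3 has $b_u>0$, then that policy maximizes $v_z$ among all policies. The optimal value is $\bar v_z$.*

*Proof.* Take a tight minimizer of $\Phi_z$. If $b_u>0$, then $x_i>0$ for some $i\ge u$, so $\lambda\le f_u$ by Proposition 3. In both cases, therefore, every closed class has index above $u$. Set $D_j=U_j$ for each closed class. This preserves admissibility, makes the terms of those classes in (3) zero, and does not lower $R^*$. Now apply Propositions 2 and 3. ∎

The case $z=1$ gives the minimax expected regret. If the hypothesis holds at a $z$ with $\bar v_z=0$, and zero demand is not admissible, then $z$ is the best competitive ratio. Indeed, the input from Proposition 2 then has $ER^*>0$ and $ER\le z\,ER^*$ for every policy. The case $u=0$ is the model of LG, who show that it needs no splitting.

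The closed form also carries over; see Appendix E.

**Corollary 1** *In case (ii) of Theorem 2, suppose also that $U_{u+1}\ge n\ge\sum_{j\le u}\mu_j+\Gamma/\lambda$. Then the policy (9) minimizes worst-case expected regret among all policies, and the minimum is $\Gamma$.*

## 6 Dynamic Policies

If the seller knows the order of arrivals and the correlations, early bookings carry information about later ones. We now determine what this information is worth.

In each period $t=1,\dots,T$, one request arrives with a known fare $p_t>0$ and a random size $Q_t\ge0$. Fares may recur and may come in any order. For a scale parameter $N$, the capacity is $Nn$, and the seller knows only that
$$EQ=N\mu,\qquad \operatorname{Cov}Q=N\Sigma .$$
All $\mu_t$ are positive and $\Sigma$ is positive definite. We assume that capacity is *nondegenerate*: some fare $\lambda$ satisfies
$$\sum_{p_t>\lambda}\mu_t<n<\sum_{p_t\ge\lambda}\mu_t. \tag{11}$$
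Call period $t$ *high*, *marginal* or *low* according as $p_t>\lambda$, $p_t=\lambda$ or $p_t<\lambda$. Let $H$ be the total demand of the high periods, and let $t_0$ be the last marginal period.

For $t$ from $t_0+1$ to the last high period, define
$$\alpha(t)=\min\{p_s-\lambda:\ s\ge t\text{ high}\},\qquad \beta(t)=\min\big(\{\lambda\}\cup\{\lambda-p_s:\ s\ge t\text{ low}\}\big).$$
These are the cheapest remaining ways to correct a shortage and a surplus of seats. Both are nondecreasing in $t$.

Divide these periods into maximal runs on which $(\alpha,\beta)$ is constant. Number the runs backward, so that run $1$ is last and run $u$ is first, and write $(\alpha_k,\beta_k)$ for the values on run $k$. Put
$$a_k=\alpha_k\beta_k-\alpha_{k+1}\beta_{k+1}>0,\qquad\text{where }\alpha_{u+1}\beta_{u+1}=0.$$
Let $F_k$ be the best affine predictor of $H$ from the periods before run $k$, and let $NV_k$ be its mean squared error. Put $F_0=H$. Define $r_k$, $\rho_k$ and $\Gamma$ as in Section 4.3. If no high period follows $t_0$, then $u=0$ and $\Gamma=0$.

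The policy makes a plan for each period. Put $S=\frac12\sum_k\rho_k(\alpha_k-\beta_k)$. By (11), there is $\gamma\in(0,1)$ with $\gamma\sum_{p_t=\lambda}\mu_t=n-\sum_{p_t>\lambda}\mu_t$.

1. Plan to sell $Q_t$ in high periods, $\gamma N\mu_t$ in marginal periods and nothing in low periods. Add $EH-F_u-\sqrt N S$ to the plan for period $t_0$.
2. On seeing the last request of run $k$, compute $\zeta_k$ from (8) with $e_j=(H-F_j)/\sqrt N$. This uses only the forecast revisions $F_{j-1}-F_j$ for $j\ge k$, which are known by then.
3. If $\zeta_k>0$, subtract $\sqrt N\zeta_k$ from the plan for a current or later period with fare $\lambda+\alpha_k$. If $\zeta_k<0$, add $\sqrt N|\zeta_k|$ to the plan for a current or later period with fare $\lambda-\beta_k$. When $\beta_k=\lambda$, write those seats off instead.

In each period the policy sells the feasible amount nearest to the plan.

**Theorem 4** *Fix the calendar, $\mu>0$, a positive definite $\Sigma$, and $n$ satisfying (11). As $N\to\infty$, the largest worst-case expected revenue over all policies is*
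$$N\Big(n\lambda+\sum_{p_t>\lambda}(p_t-\lambda)\mu_t\Big)-\sqrt N\,\Gamma+O(1),$$
*and the smallest worst-case expected regret is $\sqrt N\,\Gamma+O(1)$. The policy above attains both values up to $O(1)$.*

The proof is in Appendix F. The covariance matrix affects $\Gamma$ only through the forecast errors $V_k$.

For LBH arrivals and diagonal $\Sigma$, the constant $\Gamma$ is that of Theorem 2. In this case the static policy (9) is also within $O(1)$ of optimal. Without the lower bound on class $u+1$, the guarantee in Appendix E falls by $\lambda E(Nn-\theta-D_{u+1})^+$, which is $O(1)$ by inequality (16) below.

## 7 Numerical Examples

**Example-1 (splitting is necessary).** Let $f=(600,200,100)$, $n=300$, $(\mu_1,\mu_2)=(60,120)$, $(V_1,V_2)=(400,2000)$ and $L_3=U_3=300$. Theorem 2(ii) applies with $r=(0.1,0.4)$ and $\Gamma=8{,}000$. The optimal policy has $x=(110,90,100)$ and sends a quarter of each class-2 request to bucket 1. It guarantees expected revenue $64{,}000$.

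Now consider any ordinary nested limits, and the two admissible LBH inputs below. On both inputs, class 3 buys $b_3$ seats.

| Input | Probabilities | $D_1$ | $D_2$ |
|---|---|---|---|
| A | 1/6, 1/3, 1/2 | 100, 40, 60 | 156, 163.5, 79 |
| B | 1/6, 5/6 | 104.5, 51.1 | 156, 112.8 |

If $x_2\le156$, the expected revenue on input A is at most
$$100b_3+\tfrac16\big[200x_2+600(300-b_3-x_2)\big]+\tfrac13\big[200x_2+600\cdot40\big]+\tfrac12\big[200\cdot79+600\cdot60\big]=63{,}900.$$
If $x_2\ge156$, the expected revenue on input B is at most
$$100b_3+200\cdot120+\tfrac16\cdot600(144-b_3)+\tfrac56\cdot600\cdot51.1=63{,}950.$$
Hence no ordinary nested policy is optimal. In particular, no choice of demand bounds makes a static policy of LG optimal for this information.

**Example-2 (the value of pooling).** Take $u$ classes with fares in $[4\lambda,5\lambda]$, a large common mean $\mu$, and $V_k=k\sigma^2$. Add a discount class with fare $\lambda$ and demand $n$, where $n\ge u(\mu+2\sigma)$.

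With bounds $\mu\pm2\sigma$, the static absolute regret policy of LG uses $x_j=\mu-2\sigma+4\sigma(1-\lambda/f_j)\ge\mu+\sigma$. If demand equals its mean, at least $u\sigma$ seats remain empty, so the regret is at least $\lambda\sigma u$. In contrast, Corollary 1, (7) and the Cauchy–Schwarz inequality show that the minimax expected regret is
$$\Gamma\le\sqrt{\lambda(f_1-\lambda)V_u}\le2\lambda\sigma\sqrt u .$$

## 8 Conclusions

The inputs of EMSR-b determine an exactly optimal distribution-free booking policy for the continuous problem. The policy is static and nested, and its one new feature is the splitting of requests. Under the conditions of Theorems 2 and 4, a convex minorant of forecast variance gives both the policy and the cost of uncertainty.

Three questions remain open. We have not found the exact minimax regret when closed classes carry moment information. We have not treated a full covariance matrix together with an unknown arrival order. Finally, the analysis is confined to one leg, and it would be useful to know which networks admit a similar solution.

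## Appendix A: Proof of Proposition 1

Let $S_i$ be the final sales in bucket $i$, and put $T_l=\sum_{i\ge l}(S_i-x_i)$. The limits ensure that $T_l\le0$. Let $k$ be the smallest index with $T_k=0$; it exists because $T_{m+1}=0$.

A rejection in bucket $i$ requires an exhausted limit $b_l$ with $l\le i$, and an exhausted limit stays exhausted. So buckets $i<k$ reject nothing. Every unit in bucket $i$ has fare at most $f_i$. Therefore
$$R\ge\sum_jf_jD_j-\sum_{i\ge k}f_i(B_i-S_i).$$
Summation by parts gives
$$\sum_{i\ge k}f_i(S_i-x_i)=\sum_{l>k}(f_l-f_{l-1})T_l\ge0,$$
and (2) follows. ∎

## Appendix B: Proof of Proposition 2

If $\lambda=0$, then every $c_j$ is zero, and any fixed sequence with profile $ED$ proves the claim. So let $\lambda>0$, and let $u$ be the last class with $f_u\ge\lambda$.

*Step 1: finitely many scenarios.* Replace $D$ by its contraction $d^K=E[D\mid K]$. This leaves $\lambda$ and the $c_j$ unchanged. By tightness, $K\le u+1$, and $q_k=P(K=k)$ is positive for $k\le u$. Discard scenario $u+1$ if it has probability zero.

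For $j\le u$, put $h_j=c_j/\lambda$. Since $f_iP(K\le i)=\lambda$ for $i\le u$, the definition of $c_j$ gives
$$\sum_{k\le i}q_k(d^k_j-h_j)\ge0\qquad\text{for all } i\le j\le u. \tag{12}$$

*Step 2: exchange.* Keep the $h_j$ fixed. Consider all nonnegative arrays $(d^k)$ that satisfy (12), have the given demands in the closed classes, and are contractions of the array from Step 1. They form a nonempty compact set. Choose one that minimizes $\sum_kq_k\|d^k\|^2$. We claim that
$$d^k_j\ge h_j\qquad\text{for all }k\le j\le u. \tag{13}$$

Suppose (13) fails for class $j$, and let $k\le j$ be the smallest index with $d^k_j<h_j$. By (12), some $k'<k$ has $d^{k'}_j>h_j$. By the choice of $k$, inequality (12) for class $j$ is strict for $k'\le i<k$.

Put $w=d^{k'}-d^k$ and $W_l=w_1+\dots+w_l$. Then $w_j>0$. With $\mathbf 1_j$ denoting the $j$th unit vector, choose a direction $\eta$ as follows.

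- If $W_l>0$ for all $l\ge j$, let $\eta=\mathbf 1_j$.
- If $W_j>0$ but some later partial sum is nonpositive, let $l>j$ be the first index with $W_l\le0$. Then $w_l<0$. Let $\eta=\mathbf 1_j-\mathbf 1_l$.
- If $W_j\le0$, then $W_{j-1}<0$. Let $l<j$ be the last index with $w_l<0$. Then $W_i<0$ for $l\le i<j$. Let $\eta=\mathbf 1_j-\mathbf 1_l$.

In each case, every pool that is nonzero at $\eta$ has the same strict sign at $w$. Since $w$ vanishes on the closed classes, so does $\eta$.

For small $\varepsilon>0$, replace $d^{k'}$ by $d^{k'}-\varepsilon\eta/q_{k'}$ and $d^k$ by $d^k+\varepsilon\eta/q_k$. Each pool either is unchanged or has two of its values moved toward each other, with its mean preserved. The new array is therefore a nonnegative contraction.

In (12), only sums with $k'\le i<k$ change. Those of class $j$ fall by $\varepsilon$ and were strictly positive. Those of class $l$ can only rise. So the new array is feasible. But the objective changes by $-2\varepsilon\,\eta\cdot w+O(\varepsilon^2)<0$, a contradiction. This proves (13).

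*Step 3: the sequences.* In scenario $k$, first send one block for each closed class, containing all its demand. Next send blocks of sizes $h_u,h_{u-1},\dots,h_k$ in classes $u,u-1,\dots,k$. Finally send what remains of $d^k$, which is nonnegative by (13). This input is admissible.

Fix a deterministic policy, and let $S_j$ be the amount it accepts from the block of class $j$ in scenario 1. Then $\sum_jS_j\le n$. The policy accepts the same amount in every scenario that contains this block, because the histories agree up to and including it.

For $j\le u$, the block appears with probability $\lambda/f_j$. For $j>u$, it always appears and $f_j<\lambda$. So the expected revenue from all blocks is at most $\lambda n$.

The expected value of all remaining requests is
$$\sum_{j\le u}f_j\Big(ED_j-\frac{\lambda}{f_j}h_j\Big)=\sum_j(f_jED_j-c_j),$$
since the closed classes contribute zero to the right side. The contractions did not lower $ER^*$. Hence $E[R-zR^*]\le\Phi_z(D,K)$. For a randomized policy, condition on its random choices. ∎

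## Appendix C: Proof of Proposition 3

Second moments are bounded. A minimizing sequence of marked profiles therefore has a weakly convergent subsequence, along which $D$ is uniformly integrable. Along this subsequence $\Phi_z$ converges to its value at the limit. Each $\varphi$ is continuous and bounded below by an affine function, so the limit is admissible by Fatou's lemma. Thus $\bar v_z$ is attained, and the minimizer can be made tight.

For $(x,s)$ as in Definition 1, let
$$\mathcal L(x,s;D,K)=E\Big[\sum_jf_jD_j-\sum_{i\ge K}f_i(B_i-x_i)-zR^*(D)\Big].$$
Expanding the expectation gives
$$\mathcal L=\sum_jf_jED_j+\sum_ix_if_iP(K\le i)-\sum_{i\le j}s_{ij}f_iE[D_j;K\le i]-z\,ER^*(D).$$
This is the Lagrangian of GPM for constraints (4) and (5). The conditions $\sum_ix_i=n$ and $\sum_is_{ij}=1$ eliminate the free variables $\lambda$ and $c_j$. The maximum of $\mathcal L$ over $(x,s)$ is $\Phi_z(D,K)$.

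The pairs $(x,s)$ form a compact convex set. The function $\mathcal L$ depends on $(D,K)$ through finitely many expectations, which range over a convex set, and it is affine in each of its two arguments. For such a function, maximum and infimum can be interchanged (Sion, 1958). Hence some $(x,s)$ has $\mathcal L\ge\bar v_z$ for every marked profile.

Given an admissible input, mark it with an index attaining the minimum in (2). Proposition 1 then gives $E[R-zR^*]\ge\mathcal L\ge\bar v_z$.

Finally, at any minimizing marked profile we have $\bar v_z\le\mathcal L\le\Phi_z=\bar v_z$. So $(x,s)$ maximizes $\mathcal L$ there. If $x_i>0$, this forces $\lambda=f_iP(K\le i)\le f_i$. ∎

## Appendix D: Proof of Proposition 4

If $y\in\{\alpha,-\beta\}$, then $y^2=(\alpha-\beta)y+\alpha\beta$. Hence, for every real $w$,
$$y\Big(w-\frac{\alpha-\beta}{2}\Big)=yw-\frac{y^2}{2}+\frac{\alpha\beta}{2}\le\frac{w^2+\alpha\beta}{2}.$$
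Put $\varepsilon_j=e_j-e_{j-1}$ and $w_k=\sum_{j\ge k}\varepsilon_j/r_j$. Since $\rho_k\ge0$, the inequality gives
$$\sum_k(\alpha_k\zeta_k^++\beta_k\zeta_k^-)\le\frac12\sum_k\rho_kw_k^2+\frac12\sum_k\rho_k\alpha_k\beta_k .$$
The last sum is $\sum_ia_i\sum_{k\le i}\rho_k=\Gamma$. The other sum on the right satisfies the identity
$$\sum_k\rho_kw_k^2=\sum_{i,j}\varepsilon_i\varepsilon_j\frac{r_{\min(i,j)}}{r_ir_j}=\sum_{i,j}\frac{\varepsilon_i\varepsilon_j}{r_{\max(i,j)}}=\sum_k\kappa_ke_k^2 .$$
Since $\kappa_k\ge0$, its expectation is at most $\sum_k\kappa_kV_k$. By (7), this equals $\sum_ia_ir_i^2\sum_{k\ge i}\kappa_k=\Gamma$. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

*The guarantee.* The shares in (9) sum to one for each class. The bucket sizes are nonnegative because $\mu_u/r_u\ge\lambda$.

Take $\alpha_k=f_k-\lambda$, $\beta_k=\lambda$ and $e_k=C_k-EC_k$. Then $\alpha_k\beta_k=a_k+\dots+a_u$, and (8) reads $\zeta_k=B_k-x_k$. Proposition 1 gives
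$$R\ge\sum_{j\le u}f_jD_j-\sum_{k\le u}f_k\zeta_k^++\sum_{j>u}f_j\min(D_j,x_j).$$
In both cases of the theorem, the last sum equals $\lambda(n-\theta)$. Since $\sum_k\zeta_k=C_u-\theta$, we obtain
$$R\ge n\lambda+\sum_{j\le u}(f_j-\lambda)D_j-\sum_{k\le u}(\alpha_k\zeta_k^++\beta_k\zeta_k^-). \tag{14}$$
By Proposition 4, the expected revenue is at least (10).

*The worst case.* Let $K\in\{1,\dots,u+1\}$ have $P(K\le k)=\lambda/g_k$, and put $M_k=g_k\mathbf 1\{K\le k\}$. Then $M_{u+1},M_u,\dots,M_1$ is a martingale starting at $\lambda$, with $\operatorname{Var}M_k=\lambda(g_k-\lambda)$. Define
$$D_j=\mu_j+r_j(M_j-M_{j+1}),\qquad j\le u.$$
For $j>u$, set $D_j=\mu_j$ in case (i) and $D_j=U_j$ in case (ii).

These demands are nonnegative by the condition on the means. For $j\le u$ they have means $\mu_j$ and variances $a_jr_j^2$, and they are uncorrelated. The profile is admissible by (7) and the monotonicity of $V_k$.

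On the event $K\le j$, the demand $D_j$ equals the constant
$$h_j=\mu_j+r_j(g_j-g_{j+1}),$$
which is also its largest value. Thus $(D,K)$ is tight, and $c_j=\lambda h_j=\lambda\mu_j+a_jr_j$ for $j\le u$. The classes $j>u$ contribute zero to (3). Hence $\Phi_0(D,K)$ equals (10).

Condition (13) already holds, so Step 3 of Appendix B applies to this profile without any exchange. It shows that no policy earns more than (10) in expectation. The requests left after the blocks belong to classes $j<K$, so the entire sequence can be sent LBH. This proves Theorem 2.

*Regret.* Every input satisfies
$$R^*\le n\lambda+\sum_{j\le u}(f_j-\lambda)D_j .$$
By (14), the expected regret of the policy is therefore at most $\Gamma$. Under the hypothesis of Corollary 1, the input just constructed has
$$C_u\le\sum_{j\le u}h_j=\sum_{j\le u}\mu_j+\Gamma/\lambda\le n\le D_{u+1}.$$
So the bound on $R^*$ holds with equality on this input, and every policy has expected regret at least $\Gamma$ there. ∎

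## Appendix F: Proof of Theorem 4

Put $\Lambda=Nn\lambda+\sum_{p_t>\lambda}(p_t-\lambda)Q_t$. Then $R^*\le\Lambda$, and $E\Lambda$ is the leading term in the theorem.

*The guarantee.* Let $y_t$ be the final plan for period $t$. From (8), $\sum_k\zeta_k=e_u-S$. Planned sales and write-offs therefore total
$$H+(Nn-F_u-\sqrt NS)-\sqrt N(e_u-S)=Nn .$$
Measuring every fare relative to $\lambda$, the planned revenue is
$$\sum_tp_ty_t=\Lambda-\sqrt N\sum_k(\alpha_k\zeta_k^++\beta_k\zeta_k^-). \tag{15}$$
By Proposition 4, its expectation is at least $E\Lambda-\sqrt N\Gamma$.

Let $\Delta$ be the sum over $t$ of the distance from $y_t$ to $[0,Q_t]$. Projecting the plans onto these intervals changes them by $\Delta$ in total, and the projected plans exceed capacity by at most $\Delta$. So the actual revenue is at least (15) minus $2\Delta\max_tp_t$.

The possible violations are $(-y_t)^+$ in high periods, $(y_t-Q_t)^+$ in low periods, and both in marginal periods. Each has the form $(X-cN)^+$, where $c$ is one of the positive numbers $\mu_t$, $\gamma\mu_t$ and $(1-\gamma)\mu_t$. In each case $EX^2=O(N)$, uniformly over distributions with the given moments. Since
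$$(X-cN)^+\le\frac{X^2}{4cN}, \tag{16}$$
we have $E\Delta=O(1)$. This proves the revenue and regret guarantees.

*The worst case.* The intervals $[-\beta_k,\alpha_k]$ contain zero and grow as $k$ decreases. So there is a martingale $Y_{u+1}=0,Y_u,\dots,Y_1$ with $Y_k\in\{-\beta_k,\alpha_k\}$. Since $EY_k^2=\alpha_k\beta_k$, the increments $\xi_k=(Y_k-Y_{k+1})/\sqrt{a_k}$ are orthonormal.

Let $\Sigma_k$ be the covariance matrix of the residual of $Q/\sqrt N$ after affine regression on the periods before run $k$. It depends only on $\Sigma$, and its rows for those periods vanish. Moreover, $\Sigma_1\preceq\dots\preceq\Sigma_u\preceq\Sigma$. If $\chi$ is the indicator vector of the high periods, then $\chi^\top\Sigma_k\chi=V_k$.

For $k=1,\dots,u$, define
$$P_k=\Sigma_k-\sum_{i<k}G_iG_i^\top,\qquad G_k=r_k\sqrt{a_k}\;\frac{P_k\chi}{\chi^\top P_k\chi}.$$
We show by induction that these are well defined and that $P_k\succeq G_kG_k^\top$. Suppose $P_k\succeq0$, as is true for $k=1$. Since $\chi^\top G_i=r_i\sqrt{a_i}$, inequality (7) gives
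$$\chi^\top P_k\chi=V_k-\sum_{i<k}a_ir_i^2\ge a_kr_k^2>0.$$
Together with the Cauchy–Schwarz inequality, this yields
$$G_kG_k^\top\preceq\frac{P_k\chi\chi^\top P_k}{\chi^\top P_k\chi}\preceq P_k .$$
For $k<u$ it follows that $P_{k+1}=(\Sigma_{k+1}-\Sigma_k)+P_k-G_kG_k^\top\succeq0$, which completes the induction. The same induction shows that $G_k$ vanishes on the periods before run $k$. The case $k=u$ gives $\Sigma-\sum_kG_kG_k^\top\succeq0$.

Let $Z$ be a bounded vector with mean zero and covariance $\Sigma-\sum_kG_kG_k^\top$, independent of the martingale. One can apply the square root of this matrix to independent random signs. Set
$$Q=N\mu+\sqrt N\Big(Z+\sum_k\xi_kG_k\Big).$$
This vector has the required mean and covariance. For large $N$ it is nonnegative, and (11) gives $R^*=\Lambda$.

Define $M_t=\lambda$ for $t\le t_0$, $M_t=\lambda+Y_k$ on run $k$, and $M_t=\lambda+Y_1$ in all later periods. Let $\mathcal F_t$ be generated by $Z$, the policy's random choices, and the $Y_k$ of the runs begun by period $t$. Then $M$ is a nonnegative martingale. Both $Q_t$ and the sale $S_t$ of any policy are $\mathcal F_t$-measurable. Consequently
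$$E\sum_tM_tS_t=E\Big[M_T\sum_tS_t\Big]\le Nn\lambda .$$

By the definitions of $\alpha$ and $\beta$, we have $p_t\ge M_t$ in high periods and $p_t\le M_t$ in all other periods. Therefore
$$ER\le Nn\lambda+\sum_{p_t>\lambda}E\big[(p_t-M_t)Q_t\big]=E\Lambda-E[Y_1H].$$
Finally, $Y_1=\sum_k\sqrt{a_k}\,\xi_k$, so
$$E[Y_1H]=\sqrt N\sum_k\sqrt{a_k}\,\chi^\top G_k=\sqrt N\,\Gamma .$$
On this input every policy has expected revenue at most $E\Lambda-\sqrt N\Gamma$ and expected regret at least $\sqrt N\Gamma$. ∎
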